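\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathsf{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\bH}{\overline{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Accuracy of the Wang-Landau algorithm:\\ what a single trajectory certifies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove non-asymptotic a posteriori error bounds for the Wang-Landau algorithm on a general state space. The step-sizes are deterministic, the proposal is symmetric and for instance lazy or Gaussian, and the initial law has a bounded density. We show that a long and narrow plateau of the estimated free energy difference between two strata is close to the true value, provided the dynamics relaxes inside each of these two strata in a time much shorter than the inverse step-size. No mixing is assumed anywhere else, so that hidden barriers are allowed. If only one of the two strata relaxes, for example if it is a single configuration, a one-sided bound remains. A second result bounds the mean error in terms of the observed exit times and histogram. The first result is specific to a single trajectory: it fails for two replicas sharing their weights.
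\end{abstract}

\section{Introduction}

Wang and Landau~\cite{WL} introduced their algorithm to compute the density of states of spin systems. It has become a standard adaptive biasing method in statistical physics and in statistics. The state space is cut into $d$ strata, usually along a reaction coordinate, and a Metropolis chain is run while the stratum it occupies is penalized at each step. The penalties drive the chain out of metastable states. They also provide an estimate $\theta_n$ of the vector $\theta_\star$ of the probabilities of the strata, and hence of the free energy.

The convergence of $\theta_n$ is known under global ergodicity assumptions~\cite{LLC,AL,FJKLS2}, see also~\cite{JR}. These results are asymptotic. To understand the efficiency of the method, Fort, Jourdain, Kuhn, Leli\`evre and Stoltz~\cite{FJKLS} studied the first and the successive exit times from the metastable states of a three-state model, and found them much shorter than without adaption. Quantitative error estimates exist for related methods, such as the Adaptive Biasing Force method with infinitely many replicas~\cite{LRS,LM} and umbrella sampling~\cite{LSW}. They rely on functional inequalities on all the level sets of the reaction coordinate, or on each of the channels which cross them. In other words, they assume that the transition region is understood, which is rarely the case.

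Practitioners therefore judge a run by looking at it. They trust a free energy difference when its estimate has reached a plateau, or when the trajectory travels quickly back and forth between the two states~\cite{Dayal}. We are not aware of a theorem supporting either rule, and there are reasons for doubt. The exits are fast because the trajectory is pushed, so they need not reflect equilibrium. Indeed, hidden variables are known to bias metadynamics~\cite{JLZ}. Diagnosing the convergence of a Markov chain is computationally hard in general~\cite{BBM}, and estimating its mixing time from one path requires visiting every state~\cite{Hsu}. Wang-Landau runs which agree on a wrong answer are reported in~\cite{Silent}.

We show here that both rules are nevertheless correct, in a precise form, under an assumption on the two compared strata only. Consider step-sizes $\gamma_n=\gamma_\star n^{-\alpha}$ with $\alpha<1$. Let $\omega$ be the observed range of $\ln(\theta_n(b)/\theta_n(a))$ during the second half of a run of length $N$, and let $t$ bound the relaxation times \emph{inside} the strata $a$ and $b$. Suppose that $N$ exceeds an explicit threshold and that no ratio of weights moves by more than a factor $\rme$ during this second half. Then, outside an event of small probability,
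\[
1\wedge\left|\ln\frac{\theta_N(b)}{\theta_N(a)}-\ln\frac{\theta_\star(b)}{\theta_\star(a)}\right|
\le \frac{C\,d}{1-\alpha}\,\big(\omega+\gamma_N t\big),
\]
where $C$ is a universal constant. No spectral gap of the biased or unbiased dynamics appears, and the other strata may contain arbitrary traps, channels and barriers. If only the stratum $a$ is known to relax, the algorithm still cannot overestimate the ratio. This gives lower bounds on the density of states of any finite system for which a plateau is observed. Our second theorem links the exit times of~\cite{FJKLS} to accuracy. If the successive exit times are at most $\tau$ and the histogram is flat, the mean error is at most of order $d\sqrt{\gamma_N\tau\ln\tau}$. This bounds, by an observable quantity, the constant in the square root law for the error proposed by Zhou and Bhatt~\cite{ZB}.

The closest earlier guarantees concern non-adaptive dynamics. Regeneration gives error estimates for a time-homogeneous chain~\cite{MTY}, and Jarzynski's identity~\cite{Jar} gives lower bounds on partition functions along a schedule fixed in advance~\cite{GGA}. Neither covers a trajectory interacting with its own past. Our proofs use several known tools: the Feynman-Kac approach to deviation inequalities~\cite{Lez,Wu}, which we apply to the pair formed by the position and the weights; committor functions with soft boundary conditions~\cite{BG}; and the control of the increments of a function by its Dirichlet form, in the spirit of~\cite{KV,LZ}. The idea that a small Dirichlet form is informative even without mixing is developed in~\cite{LMRRW}.

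\medskip

Section~\ref{sec:algo} recalls the algorithm and lists our assumptions. The results are stated in Section~\ref{sec:results}. In Section~\ref{sec:examples}, simple test cases show the role of their hypotheses. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion} discusses the flat histogram criterion and the limits of the analysis.

\section{Description of the algorithm}
\label{sec:algo}

\subsection{Notation and preliminaries}

Let $\X$ be a Polish space with a $\sigma$-finite reference measure $\lambda$, and let $\pi$ be a positive probability density on $\X$. We use the same symbol for a density and for the associated measure, and write $\pi(g)$ for the integral of $g$. The strata $\X_1,\dots,\X_d$, with $d\ge2$, form a measurable partition of $\X$ such that $\theta_\star(i)=\pi(\X_i)>0$. The index of the stratum containing $x$ is $I(x)$. For a probability vector $\theta$ with positive entries, $\pi_\theta$ is the probability density proportional to $\pi(x)/\theta(I(x))$.

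We fix a proposal kernel $Q$. The Metropolis kernel $P_\theta$ draws $y$ from $Q(x,\cdot)$ and accepts it with probability $1\wedge(\pi_\theta(y)/\pi_\theta(x))$.

Moves inside a stratum do not depend on $\theta$. Let $A$ be a set of positive measure contained in one stratum. Its \emph{local relaxation time} $t(A)$ is the smallest $t\in[1,\infty]$ such that, for all bounded measurable $g$,
\begin{equation}\label{eq:poincare}
\int_A (g-\overline g)^2\,d\pi\le \frac t2\int_{A\times A}\big(g(y)-g(x)\big)^2\,\big(\pi(x)\wedge\pi(y)\big)\,\lambda(dx)Q(x,dy),
\end{equation}
where $\overline g=\pi(g\un_A)/\pi(A)$. This is the relaxation time of the Metropolis chain confined to $A$, rounded up to $1$ if smaller. It says nothing about the time needed to leave $A$. If $A$ is a single state, then $t(A)=1$.

\subsection{The dynamics and the assumptions}

Given $(X_n,\theta_n)$, the algorithm draws $X_{n+1}$ from $P_{\theta_n}(X_n,\cdot)$ and sets
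\begin{equation}\label{eq:update}
\theta_{n+1}(i)=\theta_n(i)\,\frac{1+\gamma_{n+1}\un_{\X_i}(X_{n+1})}{1+\gamma_{n+1}\theta_n(I(X_{n+1}))},\qquad 1\le i\le d.
\end{equation}
This is the version studied in~\cite{FJKLS}. We observe it between two deterministic times $0\le m<N$, and call $J=\{m+1,\dots,N\}$ the window. The assumptions are the following.
\begin{itemize}
\item[\textbf{A1}] The measure $\lambda(dx)Q(x,dy)$ is symmetric, and $\int g\,Qg\,d\lambda\ge-\frac13\int g^2d\lambda$ for all $g\in L^2(\lambda)$.
\item[\textbf{A2}] The vector $\theta_0$ is deterministic, and the law of $X_0$ has a density bounded by $M$ with respect to $\pi_{\theta_0}$.
\item[\textbf{A3}] The step-sizes $\gamma_n\in[0,1]$ are deterministic, and there is $\gamma>0$ such that $\gamma\le\gamma_n\le2\gamma$ for $n\in J$.
\end{itemize}
The inequality in A1 excludes nearly periodic proposals. It holds if $Q(x,\{x\})\ge1/3$ for all $x$, and for Gaussian random walk proposals, hence for both proposals used in~\cite{FJKLS}. On a finite space, A2 allows a deterministic starting point $x_0$, with $M=1/\pi_{\theta_0}(\{x_0\})$. Only $\ln M$ will matter. We do not assume that the chain is irreducible.

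\section{A posteriori bounds on the error}
\label{sec:results}

\subsection{Definition of the observed quantities}

For two distinct strata $a$ and $b$, the estimate of their free energy difference and its error are
\[
D_n=\ln\frac{\theta_n(b)}{\theta_n(a)},\qquad \err_n=D_n-\ln\frac{\theta_\star(b)}{\theta_\star(a)}.
\]
The range of the estimate and the penalty received by the stratum $a$ during the window,
\[
\omega=\max_{m\le n\le N}D_n-\min_{m\le n\le N}D_n,\qquad
G=\sum_{n\in J}\ln(1+\gamma_n)\,\un_{\X_a}(X_n),
\]
can be read on the trajectory. For $\delta\in(0,1/2]$, we also define the deterministic quantity
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_{n=1}^N\gamma_n+\ln M+d\ln\frac{2N}{\delta}.
\end{equation}
Throughout, $C$ denotes a universal constant whose value may change from line to line.

\subsection{Precise statement on the plateaus}

\begin{theo}\label{th:plateau}
Assume A1--A3 and $t(\X_a)\le t<\infty$. With probability at least $1-\delta$,
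\begin{equation}\label{eq:plateau}
1\wedge\max_{m\le n\le N}\err_n\;\le\; C\,\frac{\Lambda}{G}\,\big(\omega+\gamma t\big).
\end{equation}
\end{theo}

Nothing is assumed on $\X_b$ or on the other strata. If $t(\X_b)$ is also finite, exchanging $a$ and $b$ bounds $-\err_n$. The ratio $\Lambda/G$ is of order $d$ when the window is a fixed fraction of a long run and the stratum $a$ gets its share of the visits. The next statement makes this precise. It holds for all run lengths simultaneously.

\begin{cor}\label{cor:stop}
Assume A1--A2 and $\gamma_n=\gamma_\star n^{-\alpha}$, with $\gamma_\star\in(0,1]$ and $\alpha\in[0,1)$. For each $N$, take $m=\lfloor N/2\rfloor$. Call $N$ \emph{stable} if
\begin{equation}\label{eq:burnin}
N\gamma_N\ge\ln M+6d\ln(2dN/\delta)
\end{equation}
and $\omega\le1$ for every pair of strata. With probability at least $1-\delta$, for all stable $N$ and all $a\ne b$,
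\begin{equation}\label{eq:onesided}
1\wedge\max_{m\le n\le N}\err_n\le\frac{C\,d}{1-\alpha}\,\big(\omega+\gamma_N\,t(\X_a)\big),
\end{equation}
and therefore
\begin{equation}\label{eq:twosided}
\frac\omega2\;\le\;1\wedge\max_{m\le n\le N}|\err_n|\;\le\;\frac{C\,d}{1-\alpha}\,\Big(\omega+\gamma_N\max\{t(\X_a),t(\X_b)\}\Big).
\end{equation}
\end{cor}

Thus, when the fluctuation of the estimate is small, it is equivalent to the true error, up to a factor of order $d$ and to a term proportional to the step-size.

\begin{rem}\label{rem:stop}
The corollary has two direct consequences.
\begin{itemize}
\item \emph{A stopping rule.} Given $\eps<1$ and a bound $t$ on the two local relaxation times, stop at the first stable $N$ such that $Cd(\omega+\gamma_Nt)\le(1-\alpha)\eps$. The probability of stopping with $|\err_N|>\eps$ is at most $\delta$, whatever lies between the two strata. Moreover, there is a universal $c>0$ such that the rule has stopped by time $N$ whenever \eqref{eq:burnin} holds and both $\gamma_Nt$ and the errors of all pairs on $[m,N]$ are below $c(1-\alpha)\eps/d$. In particular it stops if $\theta_n\to\theta_\star$ and $\alpha>0$.
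\item \emph{Lower bounds without any mixing assumption.} Let $\pi$ be uniform on a finite set, and let the strata be the level sets of an arbitrary energy, with one configuration set apart as the stratum $a$. Then $t(\X_a)=1$. On the event of the corollary, if $N$ is stable and the right-hand side of \eqref{eq:onesided} is at most $\eps<1$, the level $b$ contains at least $\rme^{-\eps}\theta_N(b)/\theta_N(a)$ configurations.
\end{itemize}
\end{rem}

\subsection{Precise statement on the exit times}

We now drop the plateau and use the times between visits instead. The sets to be compared need not be whole strata. Suppose that $N-m=R\tau$ for two positive integers $R$ and $\tau$, and cut $J$ into $R$ blocks of $\tau$ consecutive times.

\begin{theo}\label{th:exit}
Assume A1--A3. Let $A$ be a subset of a stratum with $t(A)\le t<\infty$, and let $B$ be any measurable set disjoint from $A$. Let $R'$ be the number of blocks which contain fewer than $t$ visits to $A$, and set
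\[
\mathcal R=\sqrt{\frac{\Lambda\ln(\rme\tau)}{R}}+\frac{R'}{R}.
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:exit1}
\frac1{N-m}\sum_{n\in J}\Big(\un_B(X_n)-\pi_{\theta_n}(B\,|\,A\cup B)\,\un_{A\cup B}(X_n)\Big)\le C\,\mathcal R
\end{equation}
and, in the case $A=\X_a$ and $B=\X_b$,
\begin{equation}\label{eq:exit2}
\frac1{N-m}\sum_{n\in J}\un_{A\cup B}(X_n)\,\big(1\wedge\err_n^+\big)\le C\left(\mathcal R+\frac{|D_N-D_m|}{\gamma\,(N-m)}\right).
\end{equation}
\end{theo}

By \eqref{eq:exit1}, a trajectory which often returns to $A$ does not oversample any given set relative to $A$. If $A\subset\X_a$ and $B\subset\X_b$, then $\pi_{\theta_n}(B\,|\,A\cup B)=(1+\rme^{D_n}\pi(A)/\pi(B))^{-1}$, so that \eqref{eq:exit1} is a lower confidence bound on $\pi(B)/\pi(A)$. It is two-sided if $B$ also relaxes and is often visited. This applies to two wells even if their strata contain other, unknown, wells. The last term of \eqref{eq:exit2} measures the imbalance of the histogram between $a$ and $b$.

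\begin{rem}\label{rem:exit}
Let $\X_a$ and $\X_b$ be single states, as in~\cite{FJKLS}, one of which has been visited by time $m$. Suppose that each of the successive transitions from one to the other which overlaps the window lasts at most $\tau/2$ steps. Then $R'=0$ for both states, with $t=1$. For the step-sizes of Corollary~\ref{cor:stop}, with $N=2m$ and under \eqref{eq:burnin}, we have $\Lambda\le2N\gamma_N/(1-\alpha)$, whence
\[
\mathcal R\le2\sqrt{\gamma_N\tau\ln(\rme\tau)/(1-\alpha)}.
\]
For fixed $d$, $\alpha$ and $\gamma_\star$, a flat histogram and exit times $o(N^\alpha/\ln N)$ around time $N$ therefore certify that the mean error is small, uniformly over all landscapes.
\end{rem}

\section{Illustrations on simple test cases}
\label{sec:examples}

In the first two examples, $\X$ is a path, and $Q$ proposes each neighbor with probability $1/3$ and stays put otherwise. The parameter $\eps\in(0,1)$ is small.

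\subsection{Two replicas can produce a false plateau}

Let $\X=\{1,2,3\}$ and $\pi\propto(1,\eps,3)$, with two strata $\X_a=\{2,3\}$ and $\X_b=\{1\}$. Both local relaxation times are at most $3$. Run two replicas which move independently under $P_{\theta_n}$, and multiply the weight of a stratum by $1+\gamma$ for each replica it contains, before normalizing. Start from equal weights, with the replicas at $1$ and $3$.

As long as neither replica moves, the weights remain equal, and the probability that one of them moves at the next step is at most $\eps/3+\eps/9$. With probability at least $1-N\eps$, we thus have $\omega=0$ and $\err_n>\ln3>1$ up to time $N$. Choose $m=0$, $N=\lceil\gamma^{-2}\rceil$, $\eps=\gamma^3$ and let $\gamma\to0$. This probability tends to $1$, while the right-hand side of \eqref{eq:plateau} is $O(\gamma)$. Theorem~\ref{th:plateau} is therefore false for two replicas. A population can keep the histogram flat without ever crossing the barrier, and a single trajectory cannot.

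\subsection{Unseen mass cannot be detected}

Let $\X=\{1,2,3,4\}$, $\pi\propto(1,1,\eps,K)$, $\X_a=\{1\}$, $\X_b=\{2,3,4\}$ and $X_0=1$. The move from $2$ to $3$ has probability $\eps/3$ whatever the weights. The runs for different values of $K$ can thus be coupled so as to coincide up to time $N$ with probability at least $1-N\eps$. However, $\theta_\star(b)/\theta_\star(a)=1+\eps+K$. Without an assumption on $\X_b$, only a one-sided bound is possible.

\subsection{Exit times of the order of the inverse step-size}

On any landscape, suppose that the trajectory visits $\X_a$ at $k\ge2$ times of the window without visiting $\X_b$ in between. The values of $\err_n$ at these times decrease by at least $\gamma/2$ from one to the next. The average of $1\wedge|\err_n|$ over them is then at least $(1\wedge\gamma k)/C$. Sojourns of length $1/\gamma$ thus force an error of order one. The condition $\gamma_N\tau\ln\tau\to0$ of Remark~\ref{rem:exit} cannot be weakened by more than the logarithm.

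\section{Proofs of the results of Section~\ref{sec:results}}
\label{sec:proofs}

The idea behind Theorem~\ref{th:plateau} is the following. Freeze the weights, start from equilibrium in $\X_a$, and stop the chain after a geometric number of visits to $\X_a\cup\X_b$. By reversibility, it stops in $\X_b$ with probability at most $\pi_\theta(\X_b\,|\,\X_a\cup\X_b)$, which is less than $1/2$ if the error is positive. On a plateau, on the other hand, the visits to the two strata balance over any stretch containing many more than $\omega/\gamma$ of them. The difficulty is to compare the frozen and the adaptive dynamics over such long times, with no mixing assumption. This is done by Lemma~\ref{lem:FK}, which bounds the total departure from equilibrium by $\Lambda$. We first state the lemmas, then prove the theorems, and postpone the proofs of the lemmas to Section~\ref{sec:lemmas}.

\subsection{Preliminary estimates}
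\label{sec:prelim}

Let $h_n=\ln(1+\gamma_n)$. The update \eqref{eq:update} means that $\theta_n(i)$ is proportional to $\rme^{V_n(i)}$, where
\[
V_n(i)=V_{n-1}(i)+h_n\un_{\X_i}(X_n).
\]
We put $h=\ln(1+2\gamma)\in[\gamma,2\gamma]$ and $w_n=h_n/h$. By A3, $w_n\in[1/2,1]$ for $n\in J$.

For $v\in\RR^d$, let $\mu_v(x)=\rme^{-v(I(x))}\pi(x)$, which we do not normalize, and let $P_v$ be the associated Metropolis kernel. With $\nabla g=g(y)-g(x)$, its Dirichlet form is
\[
\cE_v(g,u)=\mu_v\big(u\,(g-P_vg)\big)=\frac12\int\nabla g\,\nabla u\;dc_v,\qquad
c_v(dx,dy)=\big(\mu_v(x)\wedge\mu_v(y)\big)\lambda(dx)Q(x,dy).
\]
We write $\cE_v(g)=\cE_v(g,g)$.

\paragraph{Perturbation of the initial weights.}
Let $\eta=\delta/(2N)$. We shall work with the algorithm started from $V_0=\ln\theta_0+\zeta$, where $\zeta$ is uniform on $[0,\eta]^d$ and independent of $X_0$. Couple it with the original one by using the same $X_0$, the same proposals and the same uniform variables. As long as the positions agree, the two vectors $V_n$ differ by $\zeta$, and the acceptance probabilities differ by at most $\eta$. The positions therefore agree up to time $N$ with probability at least $1-\delta/2$.

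On this event, $\omega$, $G$, $R'$ and $D_N-D_m$ are the same for both algorithms, while $\err_n$ and $\pi_{\theta_n}(B\,|\,A\cup B)$ differ by at most $\eta\le1/N$. These differences are absorbed in the constants, because $\Lambda\gamma t/G\ge1/(2N)$ and $\mathcal R\ge1/N$. It is thus enough to prove both theorems for the perturbed algorithm, with $\delta/2$ in place of $\delta$ as the probability of failure. From now on $(X_n,V_n)$ denotes the perturbed algorithm. Since $d\ge2$, we have
\begin{equation}\label{eq:small}
\Lambda\ge d+\sum_{n=1}^Nh_n,\qquad 12N\,\rme^{-2\Lambda}\le12N\left(\frac{\delta}{2N}\right)^4\le\frac\delta2 .
\end{equation}

\paragraph{A deviation inequality.}
A bounded measurable function $\psi(v,x)$ is called \emph{admissible} if
\[
\mu_v\big(\psi(v,\cdot)\,g^2\big)\le\cE_v(g)\qquad\text{for all $v\in\RR^d$ and all bounded measurable $g$.}
\]
It remains admissible when multiplied by a function of $v$ with values in $[0,1]$.

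\begin{lemma}\label{lem:FK}
If $\psi_0,\dots,\psi_N$ are admissible, then $\EE\exp\big(\frac13\sum_{n=0}^N\psi_n(V_n,X_n)\big)\le\rme^\Lambda$. In particular, $\sum_n\psi_n(V_n,X_n)\le9\Lambda$ with probability at least $1-\rme^{-2\Lambda}$.
\end{lemma}

\paragraph{A soft committor function.}
Let $A$, $B$ and $t$ be as in Theorem~\ref{th:exit}, and set
\[
f=\un_B-\un_A,\qquad\chi=\un_{A\cup B},\qquad\rho_v=\mu_v(f)/\mu_v(\chi).
\]
Fix $\kappa>0$. For $v\in\RR^d$, let $\lfloor v\rfloor$ be the vector of the integer parts of its entries, and let $k_v=\kappa\,\chi\,\mu_v/\mu_{\lfloor v\rfloor}$. Run the chain with kernel $P_{\lfloor v\rfloor}$ from $x$. At each time, including time $0$, stop it with probability $k_v/(1+k_v)$ evaluated at its position. Let $H_v(x)\in[-1,1]$ be the expectation of $f$ at the stopping position, this value being $0$ if the chain never stops. We also define
\[
\bH_v=\frac{\pi(H_v\un_A)}{\pi(A)},\qquad\sigma_v(x)=\frac12\int\big(H_v(y)-H_v(x)\big)^2P_v(x,dy).
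\]
The kernel is rounded because $H_v$ could otherwise be very sensitive to $v$. The stopping rate is not, so that $H_v$ sees the exact masses of $A$ and $B$.

\begin{lemma}\label{lem:H}
For all $v$, $\bH_v\le\rho_v$. Moreover, $\sum_{n=0}^{N-1}\|H_{V_{n+1}}-H_{V_n}\|_\infty\le4\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:adm}
The following functions are admissible, for $z=0$ or $z=\bH_v$, and for any $s\in\RR$:
\begin{align}
&\tfrac1{60}\Big[\tfrac12\sigma_v-\kappa\,(f-H_v\chi)(H_v-z)\Big],\label{eq:psi1}\\
&\tfrac18\Big[\kappa\,(f-H_v\chi)-\sigma_v\Big],\label{eq:psi2}\\
&\tfrac1{6t}\,\un_A\Big[H_v-\bH_v-\tfrac12H_v^2-\tfrac12|\bH_v|\Big],\label{eq:psi3}\\
&\tfrac1{12}\Big[t^{-1}\un_A\,(H_v-\bH_v)^2-2\sigma_v\Big],\label{eq:psi4}\\
&s\,(P_vH_v-H_v)-s^2\sigma_v.\label{eq:psi5}
\end{align}
\end{lemma}

We use the index $n$ for a quantity evaluated at $(V_n,X_n)$: thus $H_n=H_{V_n}(X_n)$, $f_n=f(X_n)$, $\rho_n=\rho_{V_n}$, and so on. We set $\Sigma=\sum_{n\in J}\sigma_n$.

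\begin{lemma}\label{lem:incr}
Let $s\ge1$, and let $\mathcal F$ be a finite family of sequences $(F_n)$ of measurable functions from $\RR^d$ to $[-1,1]$. With probability at least $1-3\rme^{-2\Lambda}$, for all sequences in $\mathcal F$,
\[
\sum_{n=m+1}^{N-1}F_n(V_n)\,(H_{n+1}-H_n)\le20\,s\,(\Sigma+\Lambda)+\frac{4\ln|\mathcal F|}{s}.
\]
\end{lemma}

Finally, when $A=\X_a$ and $B=\X_b$,
\begin{equation}\label{eq:strata}
D_n-D_{n-1}=h_nf_n,\qquad\rho_n=-\tanh(\err_n/2).
\end{equation}
We shall use that $1\wedge x\le3\tanh(x/2)$ for $x\ge0$. In the next two subsections, sums are over $n\in J$ unless otherwise indicated.

\subsection{Proof of Theorem~\ref{th:plateau} and of Corollary~\ref{cor:stop}}

\begin{proof}[Proof of Theorem~\ref{th:plateau}]
Take $A=\X_a$ and $B=\X_b$. Fix a deterministic width $\ell\ge ht$ and choose $\kappa=h/(200\,\ell)$. Let $\underline{\err}=\min_{n\in J}\err_n$. We claim that, outside an event of probability at most $6\rme^{-2\Lambda}$,
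\begin{equation}\label{eq:claim}
\omega\le\ell\ \text{ and }\ \underline{\err}>0\quad\Longrightarrow\quad G\tanh(\underline{\err}/2)\le C\ell\Lambda .
\end{equation}
The exceptional event comes from one use of Lemma~\ref{lem:incr} and three uses of Lemma~\ref{lem:FK}. Assume the left-hand side of \eqref{eq:claim}, and set
\[
Z=\sum w_nH_nf_n,\qquad Y=\sum w_nH_n^2\chi_n .
\]

\emph{Step 1: the plateau bounds $Z$.} For $j\in\mathbb Z$, let $F^j(v)\in[-1,1)$ be the representative modulo $2$ of $(v(b)-v(a))/\ell-j-1$. There are only two such functions. Since $\omega\le\ell$, there is $j$ such that $D_n/\ell\in[j,j+2)$ for all $m\le n\le N$. For this $j$, the numbers $F_n=F^j(V_n)$ satisfy $\ell(F_n-F_{n-1})=h_nf_n$ on $J$, by \eqref{eq:strata}. A summation by parts gives
\[
\frac{hZ}{\ell}=H_NF_N-H_{m+1}F_m-\sum_{n=m+1}^{N-1}F_n\,(H_{n+1}-H_n).
\]
By Lemma~\ref{lem:incr}, with $s=1$ and $\mathcal F=\{-F^0,-F^1\}$, the right-hand side is at most $25(\Sigma+\Lambda)$. Hence
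\begin{equation}\label{eq:Z}
\kappa Z\le(\Sigma+\Lambda)/8 .
\end{equation}

\emph{Step 2: $Z$ bounds $\Sigma$.} Apply Lemma~\ref{lem:FK} to $w_n$ times \eqref{eq:psi1}, with $z=0$, taking $\psi_n=0$ outside $J$. Since $w_n\ge1/2$, we get $\Sigma/4+\kappa Y\le\kappa Z+540\Lambda$. Together with \eqref{eq:Z}, this yields
\begin{equation}\label{eq:SYZ}
\Sigma\le C\Lambda,\qquad\kappa Y\le C\Lambda,\qquad\kappa Z\le C\Lambda .
\end{equation}

\emph{Step 3: $H_n$ is not very negative on $A$.} Lemma~\ref{lem:FK} applied to $w_n$ times \eqref{eq:psi2} gives
\[
\kappa\sum w_n(f_n-H_n\chi_n)\le\Sigma+72\Lambda\le C\Lambda .
\]
Moreover, $\kappa\,|\sum w_nf_n|=\kappa|D_N-D_m|/h\le1$. Thus $-\kappa\sum w_nH_n\chi_n\le C\Lambda$. We add the last inequality of \eqref{eq:SYZ} and use $f-\chi=-2\,\un_A$ to obtain
\begin{equation}\label{eq:HA}
-\kappa\sum w_nH_n\un_A(X_n)\le C\Lambda .
\end{equation}

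\emph{Step 4: relaxation inside $A$.} By Lemma~\ref{lem:H} and \eqref{eq:strata}, $\bH_n\le-\tanh(\underline{\err}/2)<0$ on $J$. Lemma~\ref{lem:FK} applied to $w_n$ times \eqref{eq:psi3} then gives
\[
\frac12\tanh(\underline{\err}/2)\sum w_n\un_A(X_n)\le-\sum w_nH_n\un_A(X_n)+\frac Y2+54\,t\Lambda\le C\left(\frac1\kappa+t\right)\Lambda,
\]
by \eqref{eq:SYZ} and \eqref{eq:HA}. Multiplying by $h$ proves \eqref{eq:claim}.

\medskip
We use \eqref{eq:claim} for the widths $\ell=2^iht$, $0\le i\le\lceil\log_2N\rceil$. There are at most $2N$ of them, so that by \eqref{eq:small} the total probability of failure is at most $\delta/2$. Since $\omega\le Nh$, one of these widths satisfies $\omega\le\ell\le2\omega+ht$. Therefore $1\wedge\underline{\err}\le C(\Lambda/G)(\omega+\gamma t)$. The theorem follows because $\max_{m\le n\le N}\err_n\le\underline{\err}+\omega$ and $G\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stop}]
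Assumption A3 holds with $\gamma=\gamma_N$. Apply Theorem~\ref{th:plateau} to each $N$ and each pair $(a,b)$ with $t(\X_a)<\infty$, replacing $\delta$ by $\delta/(d^2N(N+1))$. The probabilities of failure sum to at most $\delta$. Under \eqref{eq:burnin}, the corresponding value of $\Lambda$ is at most
\[
\frac{N\gamma_N}{1-\alpha}+\ln M+3d\ln\frac{2dN}{\delta}\le\frac{2N\gamma_N}{1-\alpha}.
\]
If $N$ is stable, the penalties received by any two strata during the window differ by at most $1$. The sum of all these penalties is $\sum_{n\in J}h_n\ge N\gamma_N/3$. Hence $G\ge N\gamma_N/(3d)-1\ge N\gamma_N/(6d)$, and $\Lambda/G\le12d/(1-\alpha)$. This proves \eqref{eq:onesided}. The upper bound in \eqref{eq:twosided} follows by exchanging $a$ and $b$. The lower bound holds because $\err_n$ has range $\omega\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:exit}}

Let $s=\sqrt{R\ln(\rme\tau)/\Lambda}$. If $s<1$, then $\mathcal R\ge1$ and there is nothing to prove. We assume $s\ge1$ and choose $\kappa=1/(400\,\tau s)$. We use Lemma~\ref{lem:incr} once and Lemma~\ref{lem:FK} four times, so that the probability of failure is at most $7\rme^{-2\Lambda}\le\delta/2$. The main task is to bound the sum of the quantities $U_n=|H_n-\bH_n|$.

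\emph{Step 1: oscillations in the blocks.} The oscillation of $(H_n)$ on a block equals $\pm\sum_{n=i}^{j-1}(H_{n+1}-H_n)$ for some times $i\le j$ of this block. The sum of the $R$ oscillations is therefore of the form considered in Lemma~\ref{lem:incr}, for a family of at most $\tau^{2R}$ deterministic sequences with values in $\{-1,0,1\}$. It is at most
\[
20s(\Sigma+\Lambda)+\frac{8R\ln\tau}{s}\le28s(\Sigma+\Lambda).
\]
By Lemma~\ref{lem:H}, the sum of the oscillations of $(\bH_n)$ on the blocks is at most $4\Lambda$.

\emph{Step 2: visits to $A$.} Lemma~\ref{lem:FK} applied to \eqref{eq:psi4} gives $t^{-1}\sum U_n^2\un_A(X_n)\le2\Sigma+108\Lambda$. Call a block good if it contains at least $t$ visits to $A$. On a good block, the minimum of $U_n^2$ is at most $t^{-1}$ times the sum of $U_n^2\un_A(X_n)$ over the block. By the Cauchy-Schwarz inequality and since $R\le s^2\Lambda$, the sum over the good blocks of the minima of $U_n$ is at most
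\[
\sqrt{R\,(2\Sigma+108\Lambda)}\le11s(\Sigma+\Lambda).
\]
We combine this with Step 1, and use $U_n\le2$ on the other blocks:
\begin{equation}\label{eq:U}
\sum U_n\le43\,\tau s\,(\Sigma+\Lambda)+2\tau R'.
\end{equation}

\emph{Step 3: closing the estimate.} Lemma~\ref{lem:FK} applied to \eqref{eq:psi1} with $z=\bH_v$ gives $\Sigma\le4\kappa\sum U_n+1080\Lambda$. Since $4\kappa\cdot43\,\tau s<1/2$, \eqref{eq:U} implies $\Sigma\le C(\Lambda+R'/s)$. Noting that $\tau(s\Lambda+R')=(N-m)\mathcal R$, we conclude that
\begin{equation}\label{eq:closed}
\sum U_n+\frac{\Sigma+\Lambda}{\kappa}\le C(N-m)\,\mathcal R .
\end{equation}

\emph{Step 4: conclusion.} Let $\Phi_n$ be deterministic measurable functions from $\RR^d$ to $[0,1]$. By Lemma~\ref{lem:H}, $f_n-\rho_n\chi_n\le f_n-H_n\chi_n+U_n$. Lemma~\ref{lem:FK} applied to $\Phi_n$ times \eqref{eq:psi2}, followed by \eqref{eq:closed}, gives
\begin{equation}\label{eq:balance}
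\sum\Phi_n(V_n)\,(f_n-\rho_n\chi_n)\le\frac{\Sigma+72\Lambda}{\kappa}+\sum U_n\le C(N-m)\,\mathcal R .
\end{equation}
The choice $\Phi_n=1$ proves \eqref{eq:exit1}, since $f-\rho_n\chi=2\big(\un_B-\pi_{\theta_n}(B\,|\,A\cup B)\chi\big)$.

If $A=\X_a$ and $B=\X_b$, we choose $\Phi_n(V_n)=w_n\un_{\{\err_n>0\}}$. By \eqref{eq:strata} and the convexity of $x\mapsto x^+$,
\[
h\sum\Phi_n(V_n)f_n=\sum\un_{\{\err_n>0\}}(\err_n-\err_{n-1})\ge\err_N^+-\err_m^+\ge-|D_N-D_m|.
\]
In addition, $-\Phi_n(V_n)\rho_n=w_n\tanh(\err_n^+/2)\ge(1\wedge\err_n^+)/6$. Inserting both inequalities in \eqref{eq:balance} proves \eqref{eq:exit2}. \qed

\subsection{Proofs of the technical lemmas}
\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:FK}]
We first work at fixed $v$, in $L^2(\mu_v)$. Let $g_r=g\un_{\{\mu_v>r\}}$. Rejections contribute a nonnegative term to $\mu_v(gP_vg)$, so that by A1
\[
\mu_v(g\,P_vg)\ge\int g(x)g(y)\,dc_v=\int_0^\infty\!\!\int g_r\,Qg_r\,d\lambda\,dr\ge-\frac13\mu_v(g^2).
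\]
This is the argument of~\cite{Bax}. The self-adjoint operator $P_v$ thus has its spectrum in $[-1/3,1]$, and $1-P_v^2\ge\frac23(1-P_v)$. If $\psi$ is admissible and $g=\rme^{\psi/3}u$ with $u$ bounded,
\[
\|P_vg\|^2\le\|g\|^2-\tfrac23\cE_v(g)\le\mu_v\Big(\big(1-\tfrac23\psi\big)g^2\Big)\le\mu_v\big(\rme^{-2\psi/3}g^2\big)=\|u\|^2 .
\]
Hence $P_v\,\rme^{\psi/3}$ and its adjoint $\rme^{\psi/3}P_v$ are contractions.

We now work in $L^2(\mathfrak m)$, where $\mathfrak m(dv,dx)=dv\,\mu_v(dx)$. Denote by $\mathbf e_i$ the basis vectors of $\RR^d$, and let
\[
S_nu(v,y)=u\big(v+h_n\mathbf e_{I(y)},y\big)\quad(1\le n\le N),\qquad S_{N+1}u=u .
\]
For each $y$, the update of the weights is a translation, which preserves the Lebesgue measure and multiplies $\mu_v(y)$ by $\rme^{-h_n}$. Therefore $\|S_nu\|^2=\rme^{h_n}\|u\|^2$ for $n\le N$. The operators
\[
K_nu(v,x)=\rme^{\psi_n(v,x)/3}\int P_v(x,dy)\,S_{n+1}u(v,y)
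\]
thus satisfy $\|K_0\cdots K_N\|^2\le\exp(\sum_{n=1}^Nh_n)$.

Let $v_0=\ln\theta_0$ and $Z_0=\mu_{v_0}(\X)$. Let $u$ be the indicator function of $(v_0+[0,N+1]^d)\times\X$, and let $p$ be the density of $(V_0,X_0)$ with respect to $\mathfrak m$. Since $V_N$ always belongs to this cube, the Markov property of $(V_n,X_n)$ shows that the expectation to be bounded is $\int p\,K_0\cdots K_Nu\,d\mathfrak m$. We have $\|u\|^2\le Z_0(N+1)^d$. By A2, $\|p\|^2\le\sup p\le\rme M/(Z_0\eta^d)$. By the Cauchy-Schwarz inequality, the square of the expectation is at most
\[
\rme\,M\left(\frac{N+1}{\eta}\right)^d\exp\left(\sum_{n=1}^Nh_n\right)\le\rme\,\delta^d\,M\left(\frac{2N}{\delta}\right)^{2d}\exp\left(\sum_{n=1}^N\gamma_n\right)\le\rme^{2\Lambda}.
\]
The last assertion is Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Conditioning on the first step gives $(1+k_v)H_v=k_vf+P_{\lfloor v\rfloor}H_v$. Hence, for every bounded $u$,
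\begin{equation}\label{eq:weak}
\cE_{\lfloor v\rfloor}(H_v,u)=\kappa\,\mu_v\big((f-H_v\chi)\,u\big).
\end{equation}
The choice $u=1$ shows that $\mu_v(\chi(H_v-\rho_v))=0$. The choice $u=H_v-\rho_v$ then gives
\[
\mu_v\big(f(H_v-\rho_v)\big)=\kappa^{-1}\cE_{\lfloor v\rfloor}(H_v)+\mu_v\big(\chi(H_v-\rho_v)^2\big)\ge0 .
\]
Since $\chi-f=2\,\un_A$, we get $\mu_v(\un_A(H_v-\rho_v))\le0$. As $\mu_v$ is proportional to $\pi$ on $A$, this means that $\bH_v\le\rho_v$.

Next, suppose that $\lfloor v\rfloor=\lfloor v'\rfloor$, and let $r=\max_i|v(i)-v'(i)|$. The two stopping probabilities are everywhere within a factor $\rme^r$ of each other. Use the same path and the same uniform variables for both. At the first time one of the two chains stops, the other one also stops with conditional probability at least $\rme^{-r}$. Therefore $\|H_v-H_{v'}\|_\infty\le2r$. If $\lfloor v\rfloor\ne\lfloor v'\rfloor$, we use the trivial bound $2$. The entries of $V_n$ are nondecreasing, so that $\lfloor V_n\rfloor$ changes at most $d+\sum_{n\le N}h_n$ times. By \eqref{eq:small}, the sum to be bounded is at most $4\sum_{n\le N}h_n+2d\le4\Lambda$.
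\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Fix $v$ and a bounded $g$. Write $H=H_v$, $\bH=\bH_v$, $\cE=\cE_v(g)$ and
\[
S=\mu_v(\sigma_vg^2)=\frac12\int g(x)^2(\nabla H)^2\,dc_v .
\]
By the symmetry of $c_v$ and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:CS}
\frac12\int|\nabla H|\,|\nabla(g^2)|\,dc_v\le\int|g(x)|\,|\nabla H|\,|\nabla g|\,dc_v\le2\sqrt{S\cE}.
\end{equation}
Thus $\mu_v(s(P_vH-H)g^2)=-s\,\cE_v(H,g^2)\le s^2S+\cE$, which settles \eqref{eq:psi5}.

We have $c_v\le c_{\lfloor v\rfloor}\le\rme\,c_v$. By \eqref{eq:weak} with $u=g^2$ and \eqref{eq:CS},
\[
\kappa\,\mu_v\big((f-H\chi)g^2\big)\le2\rme\sqrt{S\cE}\le S+8\cE,
\]
which settles \eqref{eq:psi2}. For \eqref{eq:psi1}, take $u=g^2(H-z)$ in \eqref{eq:weak}. Since
\[
\nabla u=\frac{g(x)^2+g(y)^2}{2}\,\nabla H+\left(\frac{H(x)+H(y)}2-z\right)\nabla(g^2)
\]
and $|z|\le1$, we find
\[
\kappa\,\mu_v\big((f-H\chi)(H-z)g^2\big)\ge S-4\rme\sqrt{S\cE}\ge S/2-60\,\cE .
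\]

In the rest of the proof, integrals are over $A$ and with respect to $\mu_v$, and a bar denotes the average on $A$. Since $A$ lies in one stratum, \eqref{eq:poincare} implies $\int(u-\overline u)^2\le t\,\cE_v(u)$ for all bounded $u$. We use $g^2-\overline g^{\,2}=2g(g-\overline g)-(g-\overline g)^2$ and $|H-\bH|\le2$ to write
\[
\int g^2(H-\bH)=\int\big(g^2-\overline g^{\,2}\big)(H-\bH)\le\frac14\int g^2(H-\bH)^2+6\int(g-\overline g)^2 .
\]
As $(H-\bH)^2\le2H^2+2|\bH|$, this settles \eqref{eq:psi3}.

Finally, let $u=g(H-\bH)$. From $\nabla u=g(x)\nabla H+(H(y)-\bH)\nabla g$, we get $\cE_v(u)\le2S+8\cE$. Moreover, $\overline u$ is the average of $(g-\overline g)(H-\bH)$, so that $\mu_v(A)\,\overline u^{\,2}\le4\int(g-\overline g)^2\le4t\cE$. Therefore
\[
\int u^2=\int(u-\overline u)^2+\mu_v(A)\,\overline u^{\,2}\le2tS+12t\,\cE,
\]
which settles \eqref{eq:psi4}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incr}]
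Sums are over $m<n<N$, and $F_n$ stands for $F_n(V_n)$. We decompose
\[
H_{n+1}-H_n=b_n+\xi_{n+1}+(H_{V_{n+1}}-H_{V_n})(X_{n+1}),
\]
where $b_n=(P_{V_n}H_{V_n}-H_{V_n})(X_n)$ and $\xi_{n+1}=H_{V_n}(X_{n+1})-P_{V_n}H_{V_n}(X_n)$. By Lemma~\ref{lem:H}, the last terms contribute at most $4\Lambda$. Set $z=2\Lambda+\ln|\mathcal F|$, and fix a sequence in $\mathcal F$.

Apply Lemma~\ref{lem:FK} to \eqref{eq:psi5}, with $sF_n(v)$ in place of $s$. With probability at least $1-\rme^{-z}$,
\[
s\sum F_nb_n\le s^2\Sigma+3(\Lambda+z).
\]

The $\xi_{n+1}$ are martingale increments, bounded by $2$, with conditional variance at most $2\sigma_n$. We use a standard self-normalized bound (see~\cite{BT}). Since $\rme^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, the variable $\exp(sF_n\xi_{n+1}-s^2\xi_{n+1}^2/2-s^2\sigma_n)$ has conditional expectation at most $1$. Hence, with probability at least $1-\rme^{-z}$,
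\[
s\sum F_n\xi_{n+1}\le\frac{s^2}2\sum\xi_{n+1}^2+s^2\Sigma+z .
\]
Similarly, $\rme^x\le1+2x$ on $[0,1]$ shows that $\exp(\xi_{n+1}^2/4-\sigma_n)$ has conditional expectation at most $1$. Thus $\sum\xi_{n+1}^2\le4\Sigma+8\Lambda$ with probability at least $1-\rme^{-2\Lambda}$, and this last event does not depend on the sequence.

After a union bound over $\mathcal F$, with probability at least $1-3\rme^{-2\Lambda}$ all the sums in the statement are at most
\[
4s\Sigma+4s\Lambda+\frac{3\Lambda+4z}{s}+4\Lambda\le4s\Sigma+19s\Lambda+\frac{4\ln|\mathcal F|}{s}.\qedhere
\]
\end{proof}

\section{Discussion of the flat histogram criterion and of the limits of the results}
\label{sec:discussion}

In the original algorithm~\cite{WL}, the step-size is constant during a stage, and is reduced when the histogram of the stage looks flat. On a finite state space, each stage is, conditionally on its initial position and weights, the beginning of a run satisfying A2. Since Corollary~\ref{cor:stop} with $\alpha=0$ holds for all run lengths simultaneously, it applies to each stage, whatever the rule which ends it. It asks more than the usual criterion in two respects. The stage must last at least of order $(\ln M+d\ln(dN/\delta))/\gamma$ steps. The histogram must also \emph{remain} flat throughout the second half of the stage: the difference between the numbers of visits to the two strata must vary by much less than $1/(\gamma d)$.

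Three limitations should be kept in mind. First, the results are a posteriori. They do not say how soon a plateau or fast transitions will occur, and with hidden barriers this may take very long. Second, the two-sided bounds need an upper bound on the relaxation times inside both sets, and Section~\ref{sec:examples} shows that some assumption of this kind is unavoidable. Third, we have not optimized the universal constants, and those given by the proofs are too large for numerical use. We also do not know whether the factor $d$ in \eqref{eq:twosided} is optimal.

\end{document}
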